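# How Much State Diversity Does Offline Behavior Distillation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline behavior distillation (OBD) compresses a dataset so strongly that the resulting policy keeps a training loss $\epsilon>0$. Lei, Cheng and Tao observed that diverse states help in this regime, and proposed weighting the loss by $d(s)^{-\tau}$, where $d$ is the state density. We ask how much weight rare states need in order to prevent compounding error over a horizon $T$. We answer this up to logarithmic factors for a class of noisy systems in which the expert can recover, with no smoothness, stability or coverage condition on the learned policy.

First, power weights turn the worst-case gap $T^2\epsilon$ into $T\epsilon+T^2\epsilon^{\gamma}$. The exponent $\gamma$ is piecewise linear in $1/(1-\tau)$ and equals $k$ when $1/(1-\tau)=1+\Lambda+\dots+\Lambda^{k-1}$, where $\Lambda$ measures the reach of one action. Second, no power weight is optimal. The necessary and sufficient share of diverse states is $\epsilon\exp\sqrt{2h\log T}$, where $h$ is a volume growth rate, and a log-density weighting attains it. Third, $\exp\sqrt{2h\log T}$ is also the number of labelled states that any algorithm needs for small policy classes, compared with $\Omega(T)$ when only expert states are labelled.

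## 1 Introduction

Offline behavior distillation replaces a large offline RL dataset by a few synthetic state-action pairs, from which a policy is learned by behavioral cloning [1]. This policy cannot fit the original data exactly, so it matters where its errors fall. Lei, Cheng and Tao [2] found that diverse datasets distill better than datasets of higher quality. They explained this with a bound $(\epsilon_\mu T+3)\epsilon TR_{\max}$ on the performance gap, where the *surrounding error* $\epsilon_\mu$ is the probability that the learner fails to return to the expert's support. They then introduced state density weighted (SDW) OBD, which multiplies the loss by $d(s)^{-\tau}$.

That bound does not analyze SDW. The quantity $\epsilon_\mu$ depends on the learner's own rollouts and is not bounded in terms of the weighted loss. When the noise has full support, there are no surrounding states at all, only states that are more or less rare. We therefore ask: *how much of the objective must be spent on rare states, and on which ones, before a training loss of $\epsilon$ guarantees an error of $O(\epsilon)$ in deployment?*

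The answer comes from one mechanism. To get lost for good, a policy needs a chain of mistakes, each of which carries it to a rarer state where it errs again. Noise prevents it from aiming, so each link succeeds with probability proportional to the volume of the next error region. The weighted loss limits these volumes. Their product can be tiny even when the data cover rare states very thinly.

Our contributions are as follows.

- We bound the deployment error for general density-based weightings (Theorem 1), and derive the exact compounding exponent of SDW (Theorem 2).
- We introduce log-density weighting and prove that it is optimal among all training distributions, up to logarithmic factors in the share of diverse states (Theorem 3).
- We determine the required size of the original dataset, with a lower bound that holds for every algorithm (Corollary 1).

## 2 Related Works

**Behavior Distillation.** OBD was introduced in [1]. Low-density states are favored in [2] for distillation and in [3] for data selection, and [2] leaves the choice of $\tau$ open. Gupta et al. [4] prove guarantees for distilled datasets that preserve regression and Bellman losses. None of these works relates a density-weighted loss to closed-loop performance.

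**Compounding Error and Coverage.** An error $\epsilon$ on expert states can cost $T^2\epsilon$ [5]. DAgger obtains $O(T\epsilon)$ in recoverable problems by querying the expert along the learner's rollouts [6]. For a deterministic expert in a finite class $\Pi$, Foster et al. [7] obtain the optimal rate per trajectory, which is $T^2\log|\Pi|/N$ in terms of the number $N$ of labelled states. Offline bounds linear in $T$ usually assume that the learner's state distribution has a bounded density ratio to the data, and pay that ratio as a factor [8]. Related coverage conditions appear in [9, 10, 11]. In our systems this ratio grows with $T$ for every data distribution, yet we obtain $O(T\epsilon)$ with a constant independent of $T$.

**Exploratory Data.** Noise injection [12] and transition diversity [13] are known to help imitation. In deterministic continuous control, errors can compound exponentially [14]. Zhang et al. [15] prevent this for smooth policies by mixing clean and noise-injected demonstrations, which is the closest positive result to ours. Our setting differs in that we assume process noise but allow arbitrary policies, and we determine the best mixture and its proportion.

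Our upper bound borrows the Hellinger comparison used in [7] and the absorption step behind Khas'minskii's lemma [16]. In our linear examples, $h$ is the entropy $\log\det A$ of the data-rate theorem [17].

## 3 Preliminaries

**Reinforcement Learning.** We consider an MDP with horizon $T$, initial density $d^1$ and transition densities $p(s'|s,a)$ with respect to a volume measure $ds$. Policies are stationary and Markov. We write $P_\pi(s,s')$ for the state kernel of $\pi$, and $P$ for that of the expert $\pi^*$. Measures act on kernels from the left.

**Rollout Error.** The loss $\ell_\pi(s)\in[0,1]$ is either the total variation distance between $\pi(\cdot|s)$ and $\pi^*(\cdot|s)$ or, for deterministic policies, $\min\{1,\|\pi(s)-\pi^*(s)\|^2\}$. We study
$$\mathcal R_T(\pi)=\frac1T\,\mathbb E_\pi\sum_{t=1}^T\ell_\pi(s_t).$$
Suppose, as in [6], that following $\pi$ for one step at $s$ lowers the expert's value by at most $\kappa\ell_\pi(s)$. Telescoping then bounds the gap in expected return by $J(\pi^*)-J(\pi)\le\kappa T\mathcal R_T(\pi)$. In our lower bounds this is an equality with $\kappa=1$.

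### 3.1 Offline Behavior Distillation

The original dataset has state density $d$ and is labelled by $\pi^*$. We assume $0<d\le1$, which for a bounded positive density only fixes the unit of volume. The *rarity* of a state is $U(s)=\log(1/d(s))$.

OBD chooses synthetic data so that the policy cloned from them has small loss
$$\mathcal H_w(\pi)=\int\ell_\pi(s)\,w(s)\,ds .$$
Unweighted OBD uses $w=d$, and SDW uses $w=d^{1-\tau}$. We omit the action-value factor of [1, 2], which affects only constants when it lies between two positive numbers. Our upper bounds cover every policy with small loss, so they hold for every architecture and distillation procedure.

Throughout, $0<\epsilon\le1/2$ and $L=\log(4T/\epsilon)$. The positive constants $c,C$ may change from line to line. They depend on the system parameters, and on $\tau$ where it appears, but not on $T$, $\epsilon$ or the policy.

## 4 Can a Small Loss Hide a Failure?

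We first describe the systems behind all our lower bounds.

**Brake Systems.** Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with all $\lambda_i>1$. Let $\varphi$ be the standard Gaussian density or the Laplace density proportional to $e^{-\|s\|_1}$. The initial state and the noises $\xi_t$ are independent draws from $\varphi$. Actions are integers, the expert is deterministic, and
$$s_{t+1}=\begin{cases}\xi_t&\text{if }a_t=\pi^*(s_t),\\ As_t+\xi_t&\text{otherwise.}\end{cases}$$
The correct action earns reward 1 and any other earns 0. Both losses equal the probability of a mistake, and a single correct action restores the expert's state distribution.

Put $\Lambda=\min_i\lambda_i$, $p_i=\log\Lambda/\log\lambda_i$ and $h=\log\det A$. We take $U(s)=\sum_i|s_i|^{p_i}$ and scale Lebesgue measure so that $d=e^{-U}$ integrates to one. The *basic system* has $A=\Lambda I$, Laplace noise and actions $\{0,1\}$. In it, $d=\varphi$ is the expert's own state density.

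**Traps.** Let $Q=[-1,1]^n$. A *trap* with entry $z$ and depth $j\ge0$ is a set
$$Z=\bigcup_{k\ge0}(A^kz+Q_k),$$
where $Q_k\subseteq Q$ for $k<j$ and $Q_k=A^{k-j}Q$ for $k\ge j$. Its *capture rate* is
$$f=c_*^{\,j+1}\,\min_{z+Q}\varphi\ \prod_{k<j}|Q_k|,$$
where $|\cdot|$ is Lebesgue volume and $c_*>0$ is a small constant depending on $A$ and $\varphi$.

**Lemma 1.** *A policy that makes a mistake at every state of a trap has $\mathcal R_T\ge\frac16\min\{1,Tf\}$.*

**Lemma 2.** *There is $j_0$ such that, for all $y\ge1$ and $j\ge j_0$, there are at least $ce^{hj}$ pairwise disjoint traps with*
$$f\ge e^{-h(j+C)^2/2}\min_{y\mathbf e_1+2Q}\varphi .$$
*In the basic system each of them satisfies $d(Z)\le Ce^{-y-hj}$.*

Both lemmas are proved in Appendix A.1. Any training distribution gives mass $O(e^{-hj})$ to one of these traps, and a rollout falls into that trap after about $e^{hj^2/2}$ steps. The next two sections show that nothing substantially worse can happen.

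## 5 Theoretical Analysis

We replace the split between pivotal and surrounding states by the continuous scale $U$. We state two assumptions on the environment, prove a bound for general weights, and then specialize it to SDW.

**Definition 1.** For $\Lambda>1$, the *reach envelope* is
$$E(s,s')=\min\{1,\,d(s')/d(s)^\Lambda\}=e^{-(U(s')-\Lambda U(s))_+}.$$
For a policy $\pi$, let $\Delta(s,s')=\big(\sqrt{P_\pi(s,s')}-\sqrt{P(s,s')}\big)^2$.

Fix $K\ge2$ and $D>0$, and put $h=D\log\Lambda$.

**Assumption 1 (The expert is covered and recovers).** We have $d^1\le Kd$. For all $t\ge1$ and all $s$, we have $dP^t\le Kd$ and
$$\int\big(P^t(s,s')-Kd(s')\big)_+\,ds'\le K(1+U(s))^Ke^{-t/K}.$$

**Assumption 2 (Limited reach and volume).** We have $p(s'|s,a)\le KE(s,s')$ and $\operatorname{vol}\{U\le x\}\le K(1+x)^D$ for all $x\geq 0$. Moreover, every policy satisfies
$$\Delta(s,s')\le K\ell_\pi(s)E(s,s'),\qquad\int\Delta(s,s')\,ds'\le K\ell_\pi(s).\tag{1}$$

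**Remark 1.** The envelope says that one action can multiply the rarity by about $\Lambda$ at most. For the total variation loss, (1) follows from $p\le KE$, because $\Delta\le|P_\pi-P|$. For the squared loss, (1) asks that the transition density be smooth in the action. Appendix A.2 verifies both assumptions for brake systems, where $D\log\Lambda=\log\det A$. It also verifies them for linear-Gaussian systems with a stabilizing linear expert and actions of linear growth.

Consider a weight $w=W(U)$, where $W$ is continuous, nonincreasing and satisfies $W(x)\ge e^{-x}/2$. For $b>0$ define
$$v(y)=\min\Big\{1,\frac b{W(y)}\Big\},\qquad\Phi(y)=\prod_{k\ge0}v(\Lambda^ky),\qquad F_W(b)=\sup_{y\ge0}e^{-y}\Phi(y).$$
Here $v(y)$ is the volume of errors, capped at one, that a loss budget $b$ allows at rarity $y$. Thus $F_W$ describes the most likely chain of mistakes. It is nondecreasing in $b$.

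**Theorem 1 (Main Theorem).** *Suppose Assumptions 1 and 2 hold. Let $\bar u\ge1$ satisfy $W(\bar u)\le\epsilon$, and put $L_0=\log(2\bar uT/\epsilon)$. Every policy with $\mathcal H_w(\pi)\le\epsilon$ satisfies*
$$\mathcal R_T(\pi)\le C\epsilon+C\bar u^D\,T\,F_W(CL_0^2\epsilon),$$
*where $C$ depends only on $K$ and $D$.*

*Proof.* Write $\ell=\ell_\pi$. Summing the volume bound over unit shells of $U$ gives
$$d\{U>u\}\le Ve^{-u}\quad\text{for }0\le u\le\bar u,\qquad\text{where }V=C\bar u^D\ge1.\tag{2}$$
Set
$$m=\lceil C_0L_0\rceil,\quad B=6K^2m^2,\quad\zeta=K(1+\bar u)^Ke^{-m/K},\quad b=2B\epsilon.$$
Both $1+\bar u$ and $T/\epsilon$ are at most $e^{L_0}$, so a large constant $C_0$ ensures $15TVB\zeta\le\epsilon$.

Write $F=F_W(b)$. If $W(0)\le b$, then $F=1$ and there is nothing to prove. Otherwise choose $u\le\bar u$ with $W(u)=b$, and let $G=\{U\le u\}$. On $G$ we have $v(U)=b/W(U)$. Hence, for every function $\psi\ge0$, the loss bound gives
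$$B\int_G\ell\,\psi(U)\,ds\le\tfrac12\sup_{y\le u}v(y)\psi(y).\tag{3}$$

*Step 1: an inequality for the occupation measure.* Let $\mu_t$ be the law of $s_t$ on the event that $s_1,\dots,s_{t-1}\in G$, and let $\mu=\frac1T\sum_{t\le T}\mu_t$. A superscript $G$ denotes restriction to $G$. We have $\mu_{t+1}=\mu_t^GP_\pi$ and
$$P_\pi\le(\sqrt P+\sqrt\Delta)^2\le(1+1/m)P+(1+m)\Delta.$$
For $t\ge2$, apply this $k=\min\{m,t-1\}$ times to the term containing $P$. Since $(1+1/m)^m\le3$,
$$\mu_t\le3\mu^G_{t-k}P^k+3(1+m)\sum_{i=1}^k\mu^G_{t-i}\Delta P^{i-1}.$$
If $k=t-1$, Assumption 1 gives $\mu_1^GP^k\le K^2d$. If $k=m$, it gives $\mu^G_{t-m}P^m\le Kd+r_t$, where $r_t\ge0$ has mass at most $\zeta$. Also $\mu_1\le Kd$. Averaging over $t$ yields
$$\mu\le3K^2d+3r+\mu^G\mathcal K,\qquad\mathcal K=3(1+m)\sum_{i=0}^{m-1}\Delta P^i,\tag{4}$$
where $r\ge0$ has mass at most $\zeta$.

By (1) and $dP^i\le Kd$, we have $\Delta P^i(s,s')\le K^2\ell(s)d(s')/d(s)^\Lambda$. By (1) and $P\le K$, we also have $\Delta P^i(s,s')\le K^2\ell(s)$. Therefore
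$$\mathcal K(s,s')\le B\ell(s)E(s,s'),\qquad\int\mathcal K(s,s')\,ds'\le B\ell(s).\tag{5}$$

*Step 2: errors before leaving $G$.* Let $X=\int_G\ell\,d\mu\le1$. Integrate $\ell1_G$ against (4). Using $d\le2w$, (5), and (3) with $\psi=1$, we get $X\le6K^2\epsilon+3\zeta+X/2$. Thus
$$X\le12K^2\epsilon+6\zeta.\tag{6}$$

*Step 3: chains of errors.* Define
$$g(x)=\sup_{y\ge0}e^{-(y-\Lambda x)_+}\Phi(y)\in[0,1].$$
Then $g(0)=F$. Since $\Phi(u)=1$, we also have $g(x)\ge e^{-(u-\Lambda x)_+}$. We claim that
$$e^{-(y-\Lambda x)_+}\,v(y)\,g(y)\le g(x)\qquad\text{for all }x,y\ge0.\tag{7}$$
Given $z\ge0$, put $y'=y+(z-\Lambda y)_+$. Then $y'\ge y$ and $\Lambda y'\ge z$. Since $v$ and $\Phi$ are nondecreasing,
$$\Phi(y')=v(y')\Phi(\Lambda y')\ge v(y)\Phi(z).$$
Moreover, $(y'-\Lambda x)_+\le(y-\Lambda x)_++(z-\Lambda y)_+$. It follows that
$$g(x)\ge e^{-(y-\Lambda x)_+}v(y)\,e^{-(z-\Lambda y)_+}\Phi(z),$$
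and the supremum over $z$ proves (7).

Combining (3) and (7) gives
$$B\int_Ge^{-(U(s')-\Lambda x)_+}\,\ell(s')\,g(U(s'))\,ds'\le\tfrac12g(x).\tag{8}$$
Let $Y=\int_G\ell\,g(U)\,d\mu\le 1$, and integrate $\ell g(U)1_G$ against (4). Apply (8) with $x=0$ to the first term, and (5) and (8) with $x=U(s)$ to the last. This gives $Y\le3K^2F/(2B)+3\zeta+Y/2$, so
$$Y\le3K^2F/B+6\zeta.\tag{9}$$

*Step 4: leaving $G$.* By (2) and (5),
$$\mathcal K(s,G^c)\le B\ell(s)\min\{1,Ve^{\Lambda U(s)-u}\}\le VB\,\ell(s)\,g(U(s)).$$
Since $e^{-u}\le F$, (4) and (9) imply
$$\mu(G^c)\le3K^2VF+3\zeta+VBY\le6K^2VF+9VB\zeta.$$
The rollout leaves $G$ by time $T$ with probability $\sum_{t\le T}\mu_t(G^c)=T\mu(G^c)$. Therefore
$$\mathcal R_T(\pi)\le X+T\mu(G^c)\le(12K^2+1)\epsilon+6K^2VTF.$$
Finally, $b\le CL_0^2\epsilon$. ∎

For power weights, $F_W$ can be computed exactly. Write $[k]=1+\Lambda+\dots+\Lambda^{k-1}$. Given $\tau\in[0,1)$, let $k\ge1$ be the integer with $[k]\le\frac1{1-\tau}<[k+1]$, and set
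$$\gamma=k+\Lambda^{-k}\Big(\frac1{1-\tau}-[k]\Big).$$

**Theorem 2 (The exponent of SDW).** *Let $w=d^{1-\tau}$.*

*(a) Under Assumptions 1 and 2, $\mathcal H_w(\pi)\le\epsilon$ implies $\mathcal R_T(\pi)\le C\epsilon+T\epsilon^\gamma L^C$.*

*(b) In the basic system, there is a deterministic policy with $\mathcal H_w(\pi)\le\epsilon$ and $\mathcal R_T(\pi)\ge c\min\{1,\epsilon+T\epsilon^\gamma\}$.*

The proof, in Appendix A.3, shows that $F_W(b)=b^\gamma$ for $b<1$. The integer $k$ is the depth of the worst trap, and $\gamma$ changes slope each time this depth increases.

**Effect of $\tau$.** Every $\tau>0$ improves the classical exponent $\gamma=1$. The gain is slow, however. The value $\tau=0.1$ used in [2] gives $\gamma=1+1/(9\Lambda)$, and $\gamma=2$ requires $\tau=\Lambda/(1+\Lambda)$. For a horizon $T=\epsilon^{-k}$ with integer $k\ge1$, the threshold for guaranteeing $\mathcal R_T=O(\epsilon)$ as $\epsilon\to0$ is $\tau=1-1/[k+1]$. Any fixed $\tau<1$ protects only horizons polynomial in $1/\epsilon$. The choice $\tau=1$ has infinite total weight when the state space has infinite volume.

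## 6 Log-Density Weighted OBD

A chain of mistakes visits the rarities $y,\Lambda y,\Lambda^2y,\dots$. This suggests giving nearly equal weight to every doubling of $U$. Define
$$\omega(x)=\frac1{(2+x)^D\log^2(2+x)},\qquad d_{\log}=\frac{\omega(U)}{\int\omega(U)\,ds}.$$
The shell $\{2^i\le U<2^{i+1}\}$ contributes $O((1+i)^{-2})$ to the denominator, so the denominator is at most a constant.

*Log-density weighted* (LDW) OBD uses the probability density
$$\nu_\alpha=(1-\alpha)\,d+\alpha\,d_{\log},$$
where $\alpha$ is the *share of diverse states*. It runs the distillation loop of [2] with $d^{-\tau}$ replaced by $\nu_\alpha/d$, or with states drawn from $\nu_\alpha$. The density $d_{\log}$ does not depend on $\epsilon$, $T$ or $\Lambda$.

### 6.1 Main Results

**Theorem 3 (Optimal share).**

*(a) Under Assumptions 1 and 2, there is a constant $C_1$ such that, if $\epsilon L^{C_1}\le\alpha\le\frac12$ and $\mathcal H_{\nu_\alpha}(\pi)\le\epsilon$, then*
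$$\mathcal R_T(\pi)\le C\epsilon+\epsilon T\exp\Big(-\frac1{2h}\log^2\frac{\alpha}{\epsilon L^{C_1}}\Big).$$

*(b) In the basic system, let $\epsilon\le\alpha\le1$ and $\nu=(1-\alpha)d+\alpha\nu'$, where $\nu'$ is any probability measure. There is a deterministic policy with $\int\ell_\pi\,d\nu\le\epsilon$ and*
$$\mathcal R_T(\pi)\ge\frac16\min\Big\{1,\ \epsilon T\exp\Big(-\frac1{2h}\log^2\frac{C\alpha}{\epsilon}\Big)\Big\}.$$

The proof is in Appendix A.4. Part (a) has the form of the bound in [2], with roughly $\exp(-\log^2(\alpha/\epsilon)/2h)$ in the place of the surrounding error. This quantity depends on the learner only through its offline loss.

**Effect of the Share.** Let
$$S_T=\exp\sqrt{2h\log T},$$
which grows more slowly than any power of $T$. By (a), a share $\alpha=\epsilon S_TL^{C_1}$ guarantees $\mathcal R_T=O(\epsilon)$, provided $\alpha\le1/2$. Conversely, fix $R$ with $R\epsilon<1/6$ and let $T$ be large in terms of $R$. By (b), guaranteeing $\mathcal R_T\le R\epsilon$ requires $\alpha\ge c_R\,\epsilon S_T$. Shares below $\epsilon$ are covered too, since such a mixture is also a mixture with share $\epsilon$. Up to logarithms, *the required share of diverse states is proportional to the training loss*, in line with the experiments of [2].

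**Effect of the Horizon.** Take $\alpha=1/2$ in (a) and $\alpha=1$ in (b). As $\epsilon\to0$, the longest horizon that a training distribution can protect in the worst case satisfies
$$\log T=(1+o(1))\frac{\log^2(1/\epsilon)}{2h}.$$

**Comparison with SDW.** The difference also affects exact minimizers. In the basic system, suppose two policies are available. The first errs with probability $\epsilon$ at every state. The second is the policy of Theorem 2(b) with loss at most $\epsilon/2$. SDW strictly prefers the second, which has $\mathcal R_T\ge c$ at $T=\lceil\epsilon^{-\gamma}\rceil$. The minimizer of $\mathcal H_{\nu_{1/2}}$ has loss at most $\epsilon$, so for small $\epsilon$ it has $\mathcal R_T=O(\epsilon)$ at the same horizon.

We next pass from population losses to finite datasets.

**Corollary 1 (Size of the original dataset).**

*(a) Suppose Assumptions 1 and 2 hold, $\Pi$ is a finite policy class, and $1/\epsilon\ge S_T\log^C(8T)$. Label $N\ge8\epsilon^{-1}\log(|\Pi|/\delta)$ independent states from $\nu_{1/2}$. With probability at least $1-\delta$, every $\pi\in\Pi$ with empirical loss at most $\epsilon/2$ has $\mathcal R_T(\pi)\le C\epsilon$.*

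*(b) Fix any $A$ and $\varphi$ as in Section 4, and let $T$ be large. There is a class $\Pi$ of experts with $\log|\Pi|\le C\log T$ for which the following holds. Suppose an algorithm inspects at most $cS_T$ states, chosen adaptively, and sees the expert action, rewards and transition laws at each. Then its output has $\mathbb E\,\mathcal R_T\ge1/8$ in the brake system of some expert in $\Pi$.*

Thus, for every such $A$ and for Gaussian or Laplace noise, the minimax number of labels needed for rollout error below $1/8$, over classes with $\log|\Pi|\le C\log T$, is
$$\exp\sqrt{2\log\det A\cdot\log T}$$
up to powers of $\log T$. Beyond this sample size, (a) gives a performance gap of order $\kappa T\log(|\Pi|/\delta)/N$ when $\pi^*\in\Pi$, without interaction.

Appendix A.5 proves the corollary and two comparisons. In the basic dynamics, labelling only expert states requires $\Omega(T)$ labels, however they are weighted. In every brake system, each data distribution has a density ratio of at least $cS_T$ to some policy, so a uniform coverage bound cannot give (a).

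## 7 Discussion and Limitation

**Discussion.** The data need not cover the states that a bad policy would visit in proportion to their frequency. It suffices to make each successive mistake unlikely to cause another. A loss of order $\epsilon$ is needed on typical states, while a loss of about $1/S_T$ is enough on diverse ones. This is why a small share suffices, and why the share grows with $\epsilon$.

**Limitations.** Our bounds concern the worst policy with a given loss. We do not show that trained networks produce traps, we do not relate $\epsilon$ to the number of synthetic pairs, and we report no experiments. The proofs need process noise and an expert that recovers from rare states, which an expert extracted by offline RL may fail to do. The constants can be exponential in the state dimension. Finally, we treat $d$ as known, and reweighting cannot supply states that are absent from a finite dataset. Corollary 1 therefore samples and labels the diverse states directly.

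## 8 Conclusion

We determined what a density-weighted distillation loss guarantees in deployment. Power weights raise the compounding exponent to an explicit value $\gamma$. Log-density weights remove compounding once a share of about $\epsilon\exp\sqrt{2h\log T}$ is placed on diverse states. In the worst case, no training distribution can lower this share by more than logarithmic factors.

## Appendix A: Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Call a state *fresh* if it is the initial state or follows a correct action. A fresh state is an independent draw from $\varphi$. We show that, with probability at least $f$, the rollout stays in $Z$ forever from that state on.

Put $Q_k'=Q_k$ for $k<j$, and $Q_j'=\frac12Q$. The fresh state lies in $z+Q_0'$ with probability at least $c|Q_0'|\min_{z+Q}\varphi$. From a state in $A^kz+Q_k'$ with $k<j$, the noise needed to reach $A^{k+1}z+Q_{k+1}'$ lies in the compact set $Q-AQ$, where $\varphi\ge c$. This step therefore succeeds with probability at least $c|Q_{k+1}'|$.

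Now suppose the state is $A^jz+x$ with $x\in\frac12Q$. After $i$ further mistakes it equals
$$A^{j+i}z+A^i\Big(x+\sum_{l=1}^iA^{-l}\xi_l\Big),$$
where the noises are renumbered. This lies in $Z$ for all $i$ if $\sum_{l\ge1}\Lambda^{-l}\|\xi_l\|_\infty\le\frac12$. That event has positive probability: Markov's inequality controls the tail of the series, and the finitely many other terms are small with positive probability. Multiplying these estimates gives at least $f$ when $c_*$ is small enough.

Consequently, an infinite rollout contains at least $i$ correct actions with probability at most $(1-f)^i$. Take $i=\lceil T/2\rceil$. With probability at least $1-e^{-Tf/2}\ge\frac13\min\{1,Tf\}$, at least half of the first $T$ actions are mistakes. ∎

*Proof of Lemma 2.* Let $\eta=\min\{1,\Lambda-1\}$ and $\Omega=[y,y+\eta)\times[0,\eta)^{n-1}$. The sets $A^k\Omega$ are pairwise disjoint, because their first coordinates lie in $[\lambda_1^ky,\lambda_1^{k+1}y)$.

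For $j\ge j_0$, the box $\Omega$ contains at least $ce^{hj}$ disjoint boxes of the form $z+A^{-j}Q$. Their forward orbits
$$Z=\bigcup_{k\ge0}A^k(z+A^{-j}Q)$$
are disjoint traps of depth $j$, with $\prod_{k<j}|Q_k|\ge e^{-hj(j+1)/2}$. Since $z+Q\subseteq y\mathbf e_1+2Q$, the bound on $f$ follows.

In the basic system, $U\ge\Lambda^ky\ge y+\Lambda^k-1$ on $A^k\Omega$. Hence
$$d(Z)\le C\sum_{k\ge0}e^{h(k-j)}e^{-y-\Lambda^k}\le Ce^{-y-hj}.\qquad∎$$

### A.2 Verification of the Assumptions

**Brake systems.** Since $p_i\le1$, the function $U$ is subadditive and $\varphi\le Kd$. Also $U(As)=\Lambda U(s)$. Hence $U(s'-As)\ge(U(s')-\Lambda U(s))_+$, which gives $p\le KE$. Assumption 1 holds because $P^t(s,\cdot)=\varphi$. The volume bound holds with $D=\sum_i1/p_i$, and then $D\log\Lambda=\log\det A$. The constants do not depend on the expert or on the number of actions.

**Linear-Gaussian systems.** Let $s'=A_0s+A_1a+\xi$ in $\mathbb R^n$, with $\xi\sim\mathcal N(0,\Sigma_0)$, $\Sigma_0\succ0$ and $\|a\|\le C(1+\|s\|)$. Let the expert be linear, with stable closed-loop matrix $A_*$. Let $d=\mathcal N(0,\Sigma)$, where $\Sigma\succ\Sigma_0$ and $\Sigma\succeq A_*\Sigma A_*^\top+\Sigma_0$. This includes the expert's stationary law when $A_*$ is invertible. After scaling volume, $U(s)=\frac12s^\top\Sigma^{-1}s$ and $D=n/2$.

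Every centered Gaussian with covariance between $\Sigma_0$ and $\Sigma$ has density at most $Kd$. This applies to $dP^t$ and to $P^t(0,\cdot)$. The total variation distance between $P^t(s,\cdot)$ and $P^t(0,\cdot)$ is at most $C\|A_*^ts\|$. Assumption 1 follows whenever $d^1\le Kd$.

Put $\Sigma_1=(\Sigma_0+\Sigma)/2$, and let $\phi_x$ be the density of $\mathcal N(x,\Sigma_0)$. Both $\phi_x(s')$ and $\|\nabla_x\sqrt{\phi_x(s')}\|^2$ are at most $C\mathcal N(s';x,\Sigma_1)$. Completing the square gives
$$\mathcal N(s';x,\Sigma_1)\le C\min\big\{1,\ d(s')\,e^{x^\top(\Sigma-\Sigma_1)^{-1}x/2}\big\}.$$
For $\|x\|\le C(1+\|s\|)$, the right side is at most $CE(s,s')$ with a suitable $\Lambda$. This proves $p\le KE$. If $\|\pi(s)-\pi^*(s)\|\le1$, then (1) follows by integrating the gradient along the segment between the two means and applying Cauchy–Schwarz. Otherwise it follows from $\Delta\le P_\pi+P$.

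### A.3 Proof of Theorem 2

(a) Let $\theta=1-\tau$, so that $W(x)=e^{-\theta x}$. For $b<1$ and $y=t\log(1/b)$, we have $e^{-y}\Phi(y)=b^{\chi(t)}$, where
$$\chi(t)=t+\sum_{i\ge0}(1-\theta\Lambda^it)_+.$$
The function $\chi$ is convex. At $t=1/(\theta\Lambda^k)$, its left slope is $1-\theta[k+1]<0$ and its right slope is $1-\theta[k]\ge0$. Its minimum is therefore
$$\frac1{\theta\Lambda^k}+k-\frac{[k]}{\Lambda^k}=\gamma.$$
So $F_W(b)=\min\{1,b^\gamma\}$ for all $b>0$. Apply Theorem 1 with $\bar u=1+\theta^{-1}\log(1/\epsilon)$.

(b) Let $b=c\epsilon$, with $c$ small enough that $u=\theta^{-1}\log(1/b)\ge n+1$. Put $y=u/\Lambda^k$. Take the trap of depth $k$ with entry $y\mathbf e_1$ in which, for $i<k$, the set $Q_i$ is a centered cube of volume $be^{\theta\Lambda^iy}\le1$.

On piece $i<k$ we have $U\ge\Lambda^iy-n$, so its $w$-mass is at most $Cb$. On piece $k+i$ we have
$$U\ge\Lambda^i(u-n)\ge u-n+\Lambda^i-1,$$
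so its $w$-mass is at most $Cb\,\Lambda^{in}e^{-\theta\Lambda^i}$. The total mass is at most $Cb\le\epsilon/2$. By the computation in (a), $f\ge ce^{-y}\Phi(y)=cb^\gamma$.

Add a subset of $Q$ with $d$-mass $q=c\epsilon$ and $w$-mass at most $\epsilon/2$. Let $\pi$ err exactly on the union. Lemma 1 gives $\mathcal R_T\ge c\min\{1,T\epsilon^\gamma\}$. Each fresh state causes a mistake with probability at least $q$. Hence $\mathcal R_T\ge q(1-\mathcal R_T)$, and so $\mathcal R_T\ge q/2$. ∎

### A.4 Proof of Theorem 3

(a) Put $M=\alpha/\epsilon\ge1$. For a constant $c_0\in(0,\frac12]$, we have $\nu_\alpha\ge W(U)$, where
$$W(x)=\tfrac12e^{-x}+c_0\alpha\,\omega(x).$$
The value $\bar u=M^{1/D}+\log(1/\epsilon)$ satisfies $W(\bar u)\le\epsilon$, $\bar u^D\le CML^D$ and $L_0\le CL$. We may therefore apply Theorem 1 with $b=CL^2\epsilon$.

Let $y_1=1+\log(\bar u^DT/\epsilon)\in[1,CL]$. For $y>y_1$, we have $e^{-y}\Phi(y)\le\epsilon/(\bar u^DT)$. For $y\le y_1$,
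$$e^{-y}\Phi(y)=e^{-y}v(y)\,\Phi(\Lambda y)\le2b\,\Phi(\Lambda y_1).$$

For $x\ge1$ we have $v(x)\le CL^4x^D/M$. This is trivial if $x^D\ge M$, and otherwise follows from $\log(2+x)\le CL$. Thus
$$v(\Lambda^{i+1}y_1)\le\min\{1,e^{hi-a}\},\qquad a=\log(M/L^{C_2}),$$
for a constant $C_2$. When $a\ge0$, comparing a sum with an integral gives
$$\Phi(\Lambda y_1)\le\exp\Big(-\sum_{i\ge0}(a-hi)_+\Big)\le e^{-a^2/2h}.$$
Theorem 1 now yields
$$\mathcal R_T\le C\epsilon+\epsilon T\exp(a+q-a^2/2h),\qquad q=C_3\log L.$$

Let $\sigma=1+2h(1+q)\le C_4\log L$, and take $C_1=C_2+C_4$. The hypothesis gives $a-\sigma\ge\log(M/L^{C_1})\ge0$. Then
$$a+q\le a(1+q)\le\frac{a\sigma}{2h}\le\frac{2a\sigma-\sigma^2}{2h}.$$
The exponent is therefore at most $-(a-\sigma)^2/2h$, which proves (a).

(b) Apply Lemma 2 with $y=1+\log(1/\alpha)$. By disjointness, some trap has $\nu'(Z)\le Ce^{-hj}$, and hence $\nu(Z)\le C\alpha e^{-hj}$. Choose the least $j\ge j_0$ for which this bound is at most $\epsilon$. Then $hj\le\log(\alpha/\epsilon)+C$, and
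$$f\ge c\alpha\,e^{-h(j+C)^2/2}\ge\epsilon\exp\Big(-\frac1{2h}\log^2\frac{C\alpha}\epsilon\Big).$$
Apply Lemma 1 to the policy that errs exactly on $Z$. ∎

### A.5 Proof of Corollary 1

(a) By the multiplicative Chernoff bound, a policy with population loss above $\epsilon$ has empirical loss at most $\epsilon/2$ with probability at most $e^{-N\epsilon/8}$. Take a union bound over $\Pi$.

Put $x=1/(\epsilon S_T)$. Then $L\le C'\log(8T)+\log x$ for a constant $C'$. So the hypothesis $x\ge\log^C(8T)$, with $C$ large, implies $x\ge2L^{C_1}$. Theorem 3(a) with $\alpha=\frac12$ now gives $\mathcal R_T\le C\epsilon$.

(b) Apply Lemma 2 with $y=1$ and $j=\lfloor\sqrt{2\log T/h}-C\rfloor$. We obtain disjoint traps $Z_1,\dots,Z_I$ with $cS_T\le I\le CS_T$, each having $f\ge1/T$.

Use the actions $\{0,\dots,100T\}$. For $i\le I$ and $a\ge1$, let expert $(i,a)$ play $a$ on $Z_i$ and $0$ elsewhere. These experts form $\Pi$. Draw $(i,a)$ uniformly.

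Run the algorithm against the expert that always plays $0$, and call its output $\pi_0$. This run is independent of $(i,a)$. If it inspects at most $I/100$ states, it avoids $Z_i$ with probability at least $0.99$. In that case the true run, with the same internal randomness, also outputs $\pi_0$.

Now roll out $\pi_0$ in the modified system where every action on $Z_i$ counts as a mistake. The proof of Lemma 1 shows that the expected fraction of mistakes is at least $1/6$. This rollout is independent of $a$, and can be coupled to agree with the true rollout until action $a$ is first played. That happens within $T$ steps with probability at most $1/100$. The average of $\mathbb E\,\mathcal R_T$ over $\Pi$ is therefore at least $1/6-0.02>1/8$. ∎

**The two comparisons.** For $A=\Lambda I$ and Laplace noise, the trap of depth $0$ with entry $(\log T-C)\mathbf e_1$ has $f\ge1/T$. The estimate in A.3, with $\theta=1$, gives $d(Z)=O(1/T)$. A sample of $cT$ expert states misses this trap with probability at least $0.99$. Hiding the action $a$ on it, as above, again gives $\mathbb E\,\mathcal R_T\ge1/8$.

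For the coverage claim, any distribution $\nu$ has $\nu(Z_i)\le1/I$ for some $i$. The policy that errs exactly on $Z_i$ spends an expected fraction of at least $1/6$ of its time there. The supremum of its density ratio to $\nu$ is therefore at least $I/6$.
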